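\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Walk}{\textsc{Walk}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Upper and Lower Bounds for Simplex Policy Iteration\\ and the Simplex Method with Several Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post and Ye (2015) and Scherrer (2016) bounded the number of iterations of Simplex Policy Iteration (Simplex-PI) independently of the discount factor, on Markov Decision Processes (MDPs) whose state occupancies take two orders of magnitude. We study how far this phenomenon extends. A linear program with $n$ equations and $m$ variables has $k$ \emph{scales} of width $\rho$ if the positive coordinates of its vertices lie in $k$ intervals, each of ratio $\rho$, that may be arbitrarily far apart.
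We show that the Markov structure is not needed when $k=2$: the simplex method with Dantzig's rule stops after $\tilde O(n^4m^4\rho^4)$ iterations on \emph{every} bounded nondegenerate program with two scales.
We then show that two is the limit: Simplex-PI can take $2^{\Omega(n)}$ iterations on MDPs with two actions per state and three scales $1,M,M^2$ of width $4n$. The square is a threshold, since Simplex-PI is strongly polynomial for fixed $k$ and polynomial $\rho$ when each scale exceeds $2\rho^2$ times the square of the preceding one.
Finally, we give a pivoting method that is polynomial for every fixed $k$ and polynomial $\rho$, wherever the scales lie and even if each variable has its own. Its analysis shows that every polytope with $k$ scales has diameter $(km\rho)^{O(k)}$.
\end{abstract}

\section{Introduction}

Consider a {\bf Markov Decision Process} with $n$ states, a total of $m$ actions and a discount factor $\gamma\in(0,1)$ \citep{puterman}. Each action $e$ belongs to one state and has a reward $r_e$ and a distribution $p_e$ for the next state. A {\bf policy} $\pi$ selects one action in each state, which defines a reward vector $r_\pi$ and a stochastic matrix $P_\pi$. Its {\bf value} and its {\bf occupancy} are
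$$
v_\pi=(I-\gamma P_\pi)^{-1}r_\pi \qquad\mbox{and}\qquad x_\pi=(I-\gamma P_\pi^T)^{-1}\one .
$$
Thus $x_\pi(i)$ is the discounted time spent in state $i$, summed over all initial states. The {\bf advantage} of an action $e$ of state $i$ is $r_e+\gamma p_e^Tv_\pi-v_\pi(i)$. {\bf Simplex-PI} repeatedly switches to one action of maximal advantage, and stops when no advantage is positive.

This algorithm is a special case of one for the {\bf linear program}
\begin{equation}
\label{lp}
\max\ r^Tx \quad\mbox{over}\quad \mathcal P=\{x\in\mathbb R^m : Ax=b,\ x\ge0\}.
\end{equation}
Throughout, $A$ is an $n\times m$ matrix of rank $n<m$, and $\mathcal P$ is non-empty and bounded. Unless we say otherwise, the program is {\bf nondegenerate}: every vertex has exactly $n$ positive coordinates, which form its {\bf basis}. For a basis $B$ and a variable $e\notin B$, let $d^e$ be the vector such that $Ad^e=0$, $d^e_e=1$ and $d^e$ vanishes outside $B\cup\{e\}$. The advantage, or reduced cost, of $e$ is $a_B(e)=r^Td^e$. A {\bf pivot} on $e$ moves along $d^e$ to the next vertex. {\bf Dantzig's rule} pivots on a variable of maximal advantage as long as this advantage is positive. Our upper bounds hold for any way of breaking ties.

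An MDP gives a program \eqref{lp} with $b=\one$, in which the column of an action $e$ of state $i$ is the $i$th unit vector minus $\gamma p_e$. The bases of its vertices are the policies, the positive coordinates of the vertex of $\pi$ are the numbers $x_\pi(i)$, and Dantzig's rule is Simplex-PI \citep{ye}. The property that interests us can be stated in both settings at once.

\begin{definition}
\label{defscales}
The program \eqref{lp} has the {\bf $k$ scales} $0<s_1\le\dots\le s_k$ with {\bf width} $\rho\ge1$ if every positive coordinate of every vertex belongs to $\bigcup_{j=1}^k[s_j,\rho s_j]$.
\end{definition}

The definition does not involve the rewards, and it does not restrict the ratios $s_{j+1}/s_j$. In an MDP, the scales are the time scales on which the controlled chains evolve.

A strongly polynomial algorithm for all linear programs was recently given by \citet{openai}, so the solvability of these programs is not at issue. Our subject is pivoting, which can be very slow even on MDPs. We ask whether a bounded number of scales is enough to make it fast. Sections~\ref{sectwo} to~\ref{secany} present the known results and ours, and the remaining sections contain the proofs. The letter $C$ denotes an absolute constant.

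\section{Bounds for one and two scales}
\label{sectwo}

The occupancies of an MDP lie in $[1,\frac n{1-\gamma}]$, and \citet{ye} used this to prove that Simplex-PI is strongly polynomial for fixed $\gamma$. It was then noticed that his argument needs nothing but a single scale.

\begin{theorem}[\citet{km}]
\label{thmkm}
If the program has one scale of width $\rho$, then Dantzig's rule stops after $O(nm\rho\log(m\rho))$ iterations.
\end{theorem}

\citet{postye} removed the dependence on $\gamma$ for deterministic MDPs, by treating paths and cycles as two separate layers. \citet{scherrer} carried their analysis over to stochastic MDPs. Start the process from the uniform distribution. Let $\tau_t$ bound the expected time spent in a transient state, and let $\tau_r$ bound the inverse of the asymptotic frequency of a recurrent state, for all policies.

\begin{theorem}[\citet{scherrer}]
\label{thmsch}
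Every occupancy lies in $[1,n\tau_t]$ or in $[\frac1{(1-\gamma)\tau_r},\frac n{1-\gamma}]$, and Simplex-PI stops after $\tilde O(n^3m^2\tau_t\tau_r)$ iterations.
\end{theorem}

These MDPs have two scales, of width $n\max(\tau_t,\tau_r)$. The proof of Theorem~\ref{thmsch} uses much more than that. It needs the values to increase in every state, and it needs a state to join the upper scale only when a recurrent class is created. Neither fact has a meaning for a general program. Our first result is that both can be dispensed with.

\begin{theorem}[Proof in Section~\ref{prooftwo}]
\label{thmtwo}
On every bounded nondegenerate linear program with two scales of width $\rho$, Dantzig's rule stops after
$$
O\left(n^4m^4\rho^4\log^2(m\rho)\right)
$$
iterations.
\end{theorem}

On the MDPs of Theorem~\ref{thmsch} our exponents are worse; the gain is in generality. The obstacle in the proof is what we call a {\bf promotion}: a pivot whose entering variable remains small, but which lifts another variable to a higher scale. Such a pivot changes the vertex a great deal while the objective hardly moves. Programs with two scales can have promotions. However, the bases visited by Dantzig's rule do not change if we move $b$ while keeping them nondegenerate and feasible. We show that one such move removes every promotion and preserves the two scales. Perturbing $b$ to analyse Dantzig's rule is a classical idea; see \citet{orlin} for networks.

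\section{Similar results for three scales?}

One might now expect Theorem~\ref{thmtwo} to hold for any fixed number of scales, at least on MDPs. The known negative results \citep{fs,disser} do not settle this. For instance, \citet{disser} force the order of the switches with probabilities whose order of magnitude differs from one state to the next, so their number of scales grows with $n$. On the positive side, \citet{postye} handle deterministic MDPs with nonuniform discounts, which can have many scales. It turns out that three scales are already too many.

\begin{theorem}[Proof in Section~\ref{proofthree}]
\label{thmthree}
For every $N\ge1$ and $M\ge32^N$, there is an MDP with $n=6N+2$ states and at most two actions per state that has the three scales $1,M,M^2$ with width $4n$, and on which Simplex-PI takes exactly
$$
6\cdot2^N-5
$$
iterations from some initial policy.
\end{theorem}

\citet{zhongye} proved that Howard's Policy Iteration is exponential on deterministic MDPs, hence with two scales. Simplex-PI therefore withstands exactly one more scale than that.

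Our construction hides a large gain behind a loop that takes two switches to close. Loops of this kind are familiar from the lower bounds of \citet{friedmann} and \citet{fearnley}. What is new is that all our loops have the same time constants, and that their priorities are set by the rewards alone. Closing a loop is a promotion from $M$ to $M^2$ by a pivot of size $M$. The next result shows that a slightly wider gap restores a polynomial bound.

\begin{theorem}[Proof in Section~\ref{proofsep}]
\label{thmsep}
If an MDP has $k$ scales of width $\rho$ such that $s_1\ge1$ and $s_{j+1}>2\rho^2s_j^2$ for all $j<k$, then Simplex-PI stops after at most
$$
\left(Ckn^2m\rho\log(m\rho)\right)^k
$$
iterations.
\end{theorem}

\begin{remark}
Consider MDPs with scales $1,M,M'$ of polynomial width. Simplex-PI can be exponential when $M'=M^2$. It is strongly polynomial whenever $M'>2\rho^2M^2$. This follows from Theorem~\ref{thmsep} if $M>2\rho^2$, and otherwise from Theorem~\ref{thmtwo} after merging the first two scales.
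\end{remark}

\section{Bounds for any fixed number of scales}
\label{secany}

The failure in Theorem~\ref{thmthree} belongs to Dantzig's rule, and can be repaired within the simplex method. We shall even let the scales depend on the variable, which makes the assumption invariant under changes of units.

\begin{definition}
\label{defown}
The program has {\bf $k$ scales per variable} with width $\rho$ if, for each variable $t$, there are numbers $0<s_{t,1}\le\dots\le s_{t,k}$ such that every positive value of $x_t$ at a vertex belongs to $\bigcup_{j=1}^k[s_{t,j},\rho s_{t,j}]$. We write $\Delta=\max_t s_{t,k}/s_{t,1}$.
\end{definition}

\begin{theorem}[Proof in Section~\ref{proofany}]
\label{thmany}
There is a pivoting method that, given the scales and the width, solves every bounded nondegenerate program with $k$ scales per variable, from any vertex, in at most
$$
\left(Cknm^2\rho\log(m\rho\Delta)\right)^k
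$$
pivots.
\end{theorem}

Each step of the method is an ordinary pivot, chosen by Dantzig's rule for a penalized objective. A variable that has recently been zero pays a price proportional to its value, so that it can be promoted only if the true objective improves enough to cover the cost. Keeping track of the variables that have been zero recalls the argument of \citet{kk}. Penalizing a move by its size recalls the scaling method of \citet{sw}. If we only ask that a short path exist, both $\Delta$ and the nondegeneracy assumption disappear.

\begin{theorem}[Proof in Section~\ref{proofany}]
\label{thmdiam}
The graph of every polytope $\mathcal P$ with $k$ scales per variable and width $\rho$, degenerate or not, has diameter at most
$$
\left(Cknm^2\rho\log(m\rho)\right)^k .
$$
\end{theorem}

Polynomial diameter bounds were known for one scale \citep{km}, and for polytopes whose coordinates take few distinct values \citep{ko}. To our knowledge, Theorem~\ref{thmdiam} is the first that allows both arbitrary real values within each scale and arbitrary gaps between the scales.

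These last results have limits. The objective is not monotone along the path, and Theorem~\ref{thmany} retains a logarithmic dependence on $\Delta$. Above all, the dependence on $k$ is exponential, so that Theorem~\ref{thmdiam} improves on the quasi-polynomial bound of \citet{kk} only for small $k$. Every rational polytope has a number of scales of width $2$ that is polynomial in its encoding length. A bound polynomial in $k$ would thus imply a weakly polynomial form of the Hirsch conjecture, and we do not obtain one.

\bigskip

We end this overview with two tools that all our upper bounds use. The first one holds for every right-hand side.

\begin{lemma}
\label{id}
Let $B$ be a basis, let $x$ vanish outside $B$, and let $Ay=Ax$. Then
$$
y-x=\sum_{e\notin B}y_e\,d^e\qquad\mbox{and}\qquad r^Ty-r^Tx=\sum_{e\notin B}a_B(e)\,y_e .
$$
\end{lemma}
\begin{proof}
The two sides of the first identity differ by a vector of the kernel of $A$ that is supported on $B$, and such a vector is zero. The second identity follows from the first.
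\end{proof}

The second tool is the elimination argument of \citet{ye} and \citet{postye}, in a form that no longer refers to an algorithm.

\begin{lemma}
\label{elim}
Let $w,z^1,\dots,z^T$ be non-negative vectors of $\mathbb R^p$ with $w^Tz^i>0$ for all $i$. Assume that the positive values of each coordinate of the $z^i$ lie in $k$ intervals of ratio at most $R$. Assume also that, for some integer $K\ge1$,
$$
w^Tz^{i'}<\frac{w^Tz^i}{pR}\qquad\mbox{whenever } i'\ge i+K.
$$
Then $T\le pkK$.
\end{lemma}
\begin{proof}
Label each index $i$ with a coordinate $t$ that maximizes $w_tz^i_t$ and with an interval that contains $z_t^i$. If $i$ and $i'$ have the same label, then
$w^Tz^{i'}\ge w_tz^{i'}_t\ge w_tz^i_t/R\ge w^Tz^i/(pR)$.
Hence the indices $1,1+K,1+2K,\dots$ have distinct labels, and there are at most $pk$ labels.
\end{proof}

\section{A bound for runs without promotions}

Fix a run of Dantzig's rule and a vector $\tilde b$, which may differ from $b$. For each basis $B$ of the run, let $z(B)$ be the solution of $Az=\tilde b$ that vanishes outside $B$. Suppose that all the basic coordinates of these vectors lie in {\bf bands} $[l_j,h_j]$, $1\le j\le k$, where $0<l_j\le h_j\le Rl_j$ and $h_j<l_{j+1}$.

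The {\bf level} of a pivot from $B$ to $B'$ with entering variable $e$ is the index of the band that contains $z_e(B')$. Let $H_j(B)$ be the set of variables $t$ such that $z_t(B)>h_j$. We say that the run has {\bf no promotion} if $H_j(B')\subseteq H_j(B)$ for every $j$ and every pivot of level at most $j$.

\begin{lemma}
\label{noprom}
A run with no promotion has at most $\left(Ckn^2mR\log(mR)\right)^k$ pivots.
\end{lemma}

\begin{proof}
Write $f(B)=r^Tz(B)$. By Lemma~\ref{id}, a pivot on $e$ increases $f$ by $a_B(e)z_e(B')>0$. Let $K=\lceil3nR\ln(mR)\rceil$ and $Q=mkK+1$.

\paragraph{Part 1: a segment on which $H_j$ is constant has at most $Q$ pivots of level $j$.}
Let these pivots be made at the bases $B_1,\dots,B_q$, with advantages $\alpha_1,\dots,\alpha_q$. Following \citet{postye}, we measure progress against the last basis $B_\dag$ of the segment, and set $g_i=f(B_\dag)-f(B_i)$.

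Since $H_j$ is constant, a variable that is nonbasic somewhere on the segment has value at most $h_j$ everywhere on it. Therefore
\begin{align*}
g_i&=\sum_{e\notin B_i}a_{B_i}(e)\,z_e(B_\dag) &&\{\mbox{Lemma~\ref{id}}\}\\
&\le n\,\alpha_i h_j &&\{\alpha_i\mbox{ is the maximal advantage}\}\\
&\le nR\,\alpha_il_j .
\end{align*}
The pivot at $B_i$ increases $f$ by at least $\alpha_il_j$. It follows that
\begin{equation}
\label{contract}
g_{i+1}\le\Big(1-\frac1{nR}\Big)g_i\quad\mbox{for } i<q,\qquad\mbox{and}\qquad 0<\alpha_ql_j\le g_q .
\end{equation}

The basis $B_q$ is not optimal, so its advantages can have either sign. We shift them: let $w_t=\alpha_q-a_{B_q}(t)\ge0$ for $t\notin B_q$, and $w_t=0$ for $t\in B_q$. By Lemma~\ref{id},
$$
w^Tz(B_i)=g_i-g_q+\alpha_q\sum_{t\notin B_q}z_t(B_i).
$$
The last term lies between $0$ and $n\alpha_qh_j\le nRg_q$. With \eqref{contract}, this gives for all $i<q$
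$$
\frac{g_i}{nR}\le w^Tz(B_i)\le nR\,g_i .
$$
Hence, when $i+K\le i'<q$,
$$
\frac{w^Tz(B_{i'})}{w^Tz(B_i)}\le(nR)^2\exp\Big(-\frac K{nR}\Big)\le\frac{(nR)^2}{(mR)^3}<\frac1{mR}.
$$
Lemma~\ref{elim} yields $q-1\le mkK$.

\paragraph{Part 2: induction on the level.}
Let $N_j$ be the largest length of a segment whose pivots all have level at most $j$, so that $N_0=0$. On such a segment the set $H_j$ can only shrink, which happens at most $n$ times. By Part 1, the segment has at most $(n+1)Q+n$ pivots of level $j$. They cut it into at most $(n+1)(Q+1)$ segments of lower level. Thus
$$
N_j+1\le(n+1)(Q+1)(N_{j-1}+1),
$$
and the whole run has $N_k$ pivots.
\end{proof}

\section{A bound for two scales (Proof of Theorem~\ref{thmtwo})}
\label{prooftwo}

After multiplying $b$ by a positive constant, the scales are $1$ and $M\ge1$. If $M\le16m\rho^3$, the program has one scale of width $16m\rho^4$, and Lemma~\ref{noprom} applies with $k=1$ and $\tilde b=b$. We now assume that $M>16m\rho^3$, and we set
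$$
\sigma=\frac1{4m},\qquad \tilde b=b-\sigma A\one .
$$

Let $x$ be a vertex with basis $B$. For $e\notin B$, let $x^e=x+\theta_ed^e$ be the neighbouring vertex. Its coordinate $x^e_e=\theta_e$ is positive, so it lies in one of the two scales. In particular, $\theta_e\ge1$. The vector
$$
z(B)=x+\sigma\sum_{e\notin B}d^e-\sigma\one
$$
vanishes outside $B$ and solves $Az=\tilde b$. For $t\in B$, define $u_t=\max_{e\notin B}x^e_t/\theta_e$. Substituting $d^e_t=(x^e_t-x_t)/\theta_e$ gives
$$
z_t(B)=\Big(1-\sigma\sum_{e\notin B}\frac1{\theta_e}\Big)x_t-\sigma+\sigma\sum_{e\notin B}\frac{x^e_t}{\theta_e}.
$$
Since $\sigma\sum_e1/\theta_e\le1/4$ and $\sigma\le x_t/4$, we obtain
\begin{equation}
\label{sandwich}
\frac{x_t}2+\sigma u_t\le z_t(B)\le x_t+\frac{u_t}4,\qquad\mbox{and}\qquad d_t^e\le u_t\ \mbox{ for all }e\notin B.
\end{equation}

The point is that $u_t$ has only two possible ranges. Suppose that $u_t>\rho$, and let $e$ attain the maximum. Then $x^e_t>\rho$, so $x^e_t\in[M,\rho M]$. Moreover $\theta_e<x^e_t/\rho\le M$, so $\theta_e\le\rho$. Hence $u_t\in[M/\rho,\rho M]$. By \eqref{sandwich}, two cases remain for a basic variable.
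\begin{itemize}
\item {\bf case 1:} $x_t\le\rho$ and $u_t\le\rho$. Then $z_t(B)\in[\frac12,2\rho]$, and $d^e_t\le\rho$ for all $e\notin B$.
\item {\bf case 2:} $x_t\ge M$ or $u_t\ge M/\rho$. Then $z_t(B)\in[\frac M{4m\rho},2\rho M]$.
\end{itemize}
These two intervals are our bands. They are disjoint, and their ratios are at most $R=8m\rho^2$.

Consider a pivot of level $1$ from $B$ to $B'$, with entering variable $e$. For a variable $t$ in case 1 at $B$,
\begin{align*}
z_t(B')&=z_t(B)+z_e(B')\,d^e_t &&\{\mbox{Lemma~\ref{id}}\}\\
&\le2\rho+2\rho\cdot\rho &&\{\mbox{case 1, and the pivot has level }1\}\\
&<\frac M{4m\rho}. &&\{M>16m\rho^3\}
\end{align*}
So $t$ does not reach the upper band. Neither does $e$, and the other nonbasic variables stay at zero. The run has no promotion, and Lemma~\ref{noprom} with $k=2$ gives the theorem. \qed

\section{A bound for well separated scales (Proof of Theorem~\ref{thmsep})}
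\label{proofsep}

Let $\pi'$ be obtained from $\pi$ by replacing the action $e$ of state $i$ with $e'$. The definition of the occupancy gives
$$
(I-\gamma P_\pi^T)\,x_{\pi'}=\one+x_{\pi'}(i)\,\gamma(p_{e'}-p_e)\le\big(1+x_{\pi'}(i)\big)\one .
$$
The matrix $(I-\gamma P_\pi^T)^{-1}$ is non-negative, and therefore
$$
x_{\pi'}\le\big(1+x_{\pi'}(i)\big)\,x_\pi .
$$
Take $\tilde b=b$ and the bands $[s_j,\rho s_j]$. After a pivot of level at most $j<k$, an occupancy that was at most $\rho s_j$ is at most $(1+\rho s_j)\rho s_j\le2\rho^2s_j^2<s_{j+1}$. There is thus no promotion, and Lemma~\ref{noprom} applies with $R=\rho$. \qed

\section{A lower bound for three scales (Proof of Theorem~\ref{thmthree})}
\label{proofthree}

The MDP is a chain of stages. Each stage has two output states whose values overtake each other in turn. One overtaking in a stage causes two in the next.

\subsection{Part 1: The MDP and its scales}

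Let $\delta=1/M$ and $\gamma=1-\delta^2/4$. We specify an action by an affine form $r+\sum_jq_jv(j)$, where $q\ge0$ and $\sum_jq_j\le\gamma$. This action earns $r$ and moves to state $j$ with probability $q_j/\gamma$. The remaining probability goes to an absorbing state with zero reward. The advantage of the action is the form evaluated at $v=v_\pi$, minus the value of its state.

Stage $0$ consists of the absorbing state $y^0_0$ and of a state $y^0_1$ whose two actions have the constant forms $-1$ and $+1$. For $1\le i\le N$, stage $i$ has the six states $y^i_s,u^i_s,g^i_s$, where $s\in\{0,1\}$. The {\bf outputs} of a stage are the values of its two states $y_0$ and $y_1$. Within stage $i$, we drop the superscript and write
$$
X_s=v(y^{i-1}_s),\quad U_s=v(u_s),\quad G_s=\gamma v(g_s),\qquad
D=8^{1-i},\quad \eta=3i\delta,\quad \epsilon=(3i+1)\delta .
$$
Since $M\ge32^N$, we have $0<\eta<\epsilon<D/4$. The actions are as follows.
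\begin{center}
\begin{tabular}{lll}
state & action & form\\ \hline
$y_1$ & follow $s$ \ ($s=0,1$) & $X_s/4-D/8$\\
$y_0$ & follow $s$ \ ($s=0,1$) & $U_s/2$\\
$u_s$ & link & $G_s$\\
      & probe & $X_s/2-D+\eta+\epsilon$\\
$g_s$ & arm & $v(g_s)+\delta\left[(1-\delta)U_s+\delta X_s/2-G_s\right]$\\
      & park & $v(g_s)+\delta\left[X_{1-s}/2-D/2+\eta-G_s\right]$
\end{tabular}
\end{center}
All the coefficients are non-negative. Those of \emph{arm} sum to $1-\delta^2/2+\delta^3/4\le\gamma$, those of \emph{park} sum to less, and the other forms are clearly admissible. When $g_s$ uses an action, the corresponding bracket is zero. The advantage of its other action is $\delta$ times the other bracket.

For any policy $\pi$, let $Z=(I-\gamma P_\pi)^{-1}$. We have $Z(j,\ell)\le Z(\ell,\ell)$ for all states $j$ and $\ell$, so that
$$
Z(\ell,\ell)\le x_\pi(\ell)\le nZ(\ell,\ell).
$$
The only cycles are the self-loops of the absorbing state and of the states $g_s$, and the loop between $u_s$ and $g_s$ when they use \emph{link} and \emph{arm}. If this loop is present, the discounted probability of return is $1-\delta$ at $u_s$ and $1-\gamma\delta^2$ at $g_s$. If it is absent, these probabilities are $0$ and $1-\gamma\delta$. Hence $Z(\ell,\ell)$ equals $1$ or $M$ at $u_s$, $M/\gamma$ or $M^2/\gamma$ at $g_s$, $4M^2$ at the absorbing state, and $1$ elsewhere. The MDP has the scales $1,M,M^2$ with width $4n$.

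\subsection{Part 2: One stage turns one change into two}

Let $t\ge0$ be an integer and $\ell=t\bmod2$. We say that stage $i$ {\bf shows} $t$ if
$$
v(y^i_\ell)=t\,8^{-i}\qquad\mbox{and}\qquad v(y^i_{1-\ell})=(t-1)\,8^{-i}.
$$
Passing from $t$ to $t+1$ raises the output of index $1-\ell$ and leaves the other one unchanged.

Suppose that stage $i-1$ shows $t$. Write $s=1-\ell$ and $z=tD/2$, so that $X_\ell/2=z$ and $X_s/2=z-D/2$. We say that stage $i$ is {\bf at rest} if $y_0$ and $y_1$ follow $\ell$, both $u_0$ and $u_1$ use \emph{link}, $g_\ell$ uses \emph{arm}, and $g_s$ uses \emph{park}. In that case
\begin{equation}
\label{rest}
U_\ell=G_\ell=z,\qquad U_s=G_s=z-D/2+\eta,
\end{equation}
and stage $i$ shows $2t$. The six unused actions have negative advantages. These are $-D/4$ at $y_1$, $(\eta-D/2)/2$ at $y_0$, $\eta+\epsilon-D$ at $u_\ell$, $\epsilon-D$ at $u_s$, $\delta(\eta-D)$ at $g_\ell$, and $-\delta^2\eta$ at $g_s$.

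Now let stage $i-1$ pass to $t+1$, so that $X_s/2=z+D/2$. No current action of stage $i$ involves $X_s$, so its values are still given by \eqref{rest}. Put $E=D-\eta-\epsilon\in(D/2,D)$. As long as $X_0$ and $X_1$ do not change again, the switches made in stage $i$ are the following, in this order. Each row lists all the positive advantages of the stage just before the switch.
\begin{center}
\begin{tabular}{cllll}
step & switch & its advantage & other positive advantages & effect\\ \hline
1 & $y_1$ follows $s$ & $D/4$ & $\epsilon,\ \delta^2(D-\eta),\ \delta\eta$ & shows $2t+1$\\
2 & $u_s$: probe & $\epsilon$ & $\delta^2(D-\eta),\ \delta\eta$ & $U_s=z+D/2-E$\\
3 & $g_s$: arm & $\delta(\epsilon+\delta E)$ & $\delta\eta$ & $G_s=U_s+\delta E$\\
4 & $u_s$: link & $\delta E$ & $\delta\eta$ & $U_s=G_s=z+D/2$\\
5 & $y_0$ follows $s$ & $D/4$ & $\delta\eta$ & shows $2t+2$\\
6 & $g_\ell$: park & $\delta\eta$ & none & $U_\ell=G_\ell=z+\eta$
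\end{tabular}
\end{center}
In the fourth column, $\epsilon$ is the advantage of \emph{probe} at $u_s$, $\delta^2(D-\eta)$ that of \emph{arm} at $g_s$, and $\delta\eta$ that of \emph{park} at $g_\ell$. All the entries follow by substitution in the forms. In each row the switch has strictly the largest advantage, because $\delta<\eta<\epsilon<D/4$ and $D\le1$.

The other actions are not profitable. The action just abandoned in a state keeps a negative advantage, except that \emph{link} at $u_s$ becomes profitable again at step 4. \emph{Probe} at $u_\ell$ has advantage $\eta+\epsilon-D<0$ until step 6. Until step 4 we have $U_s\le z-D/2+\eta+\epsilon<U_\ell$, so $y_0$ does not want to move.

Only steps 1 and 5 change an output. After step 6, the stage is at rest for $t+1$.

\subsection{Part 3: The stages do not interrupt each other}

In the initial policy, $y^0_1$ uses the form $-1$ and all the stages $i\ge1$ are at rest, so that every stage shows $0$. The first iteration switches $y_1^0$, after which stage $0$ shows $1$.

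We claim that \emph{whenever an output of a stage changes, all the later stages are at rest.} This is true of the first iteration. We argue by induction on time. As long as the claim has held, every stage $i\ge1$ is either at rest or about to make one of the six steps above. There are two kinds of changes to consider in a stage $i\ge1$.
\begin{itemize}
\item {\bf Step 1.} This is the first switch in stage $i$ since stage $i-1$ last changed an output. At that time all the stages after $i$ were at rest. The outputs of stage $i$ have not changed since, so these stages are still at rest.
\item {\bf Step 5.} Go back to the preceding step 3 of stage $i$. Its advantage was $\delta(\epsilon+\delta E)<(3i+2)\delta^2$. By the table, a stage $j>i$ that is not at rest has an action with advantage at least $3j\delta^2>(3i+2)\delta^2$. Simplex-PI chose step 3, so all the later stages were at rest. Steps 3 and 4 change no output, so they are still at rest.
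\end{itemize}
This proves the claim. The algorithm stops only when all the stages are at rest. Stage $i$ therefore goes through its six steps exactly $2^{i-1}$ times, and the number of iterations is $1+6(2^N-1)$. \qed

\section{A pivoting method for $k$ scales (Proofs of Theorems~\ref{thmany} and~\ref{thmdiam})}
\label{proofany}

Put $s_{t,k+1}=\infty$. Let $F$ be a set of variables and $0\le j\le k$. A vertex $x$ is {\bf $(F,j)$-confined} if all its zero coordinates belong to $F$ and $x_t<s_{t,j+1}$ for all $t\in F$. For $j\ge1$, this implies
\begin{equation}
\label{conf}
x_t\le\rho s_{t,j}\qquad\mbox{for all }t\in F.
\end{equation}
For $j=0$, it means that $F$ is exactly the set of zero coordinates of $x$.

We define by induction a procedure $\Walk(j,F,c)$, where $c$ is any objective. It starts at an $(F,j)$-confined vertex and moves along edges of $\mathcal P$. It stops at the first vertex that maximizes $c$ on $\mathcal P$ or is not $(F,j)$-confined, even in the middle of a recursive call. We shall prove the following property.
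\begin{quote}
$(*)$ Every vertex $y$ visited by $\Walk(j,F,c)$ from $x$ satisfies $c^Ty\ge c^Tx$.
\end{quote}
Let $N_j$ be the largest possible number of moves. When $F$ contains all the variables, every vertex is $(F,k)$-confined. The call $\Walk(k,F,r)$ then solves the program in at most $N_k$ moves.

\subsection{Part 1: The procedure}

If its starting vertex is not optimal, $\Walk(0,F,c)$ moves along one improving edge, chosen by Dantzig's rule in the nondegenerate case. A vertex is the only point of $\mathcal P$ that vanishes on all its zero coordinates. The new vertex is therefore positive somewhere on $F$, and is not confined. So $(*)$ holds and $N_0\le1$.

Let now $j\ge1$. Let $y^\star$ maximize $c$ over
$$
\mathcal Q=\{y\in\mathcal P:\ y_t\le2\rho s_{t,j}\mbox{ for all }t\in F\},
$$
and define the {\bf gap} $g(x)=c^Ty^\star-c^Tx$. By \eqref{conf}, the new constraints are strict at every confined vertex. Hence the gap is positive at every confined vertex that is not optimal on $\mathcal P$.

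The procedure works in rounds. A round starts at a vertex $x$ with a number $\bar g\ge g(x)$, whose choice is described in Part 3. It sets $\mu=\bar g/(4m\rho)$ and lets $E$ be the set of zero coordinates of $x$. It then calls $\Walk(j-1,E,c')$ with the penalized objective
$$
c'^Ty=c^Ty-\mu\sum_{t\in E}\frac{y_t}{s_{t,j}} .
$$
Let $y$ be the vertex at which this call stops.
\begin{itemize}
\item {\bf case 1:} $y_t\ge s_{t,j}$ for some $t\in E$. The round ends.
\item {\bf case 2:} otherwise, if $y$ maximizes $c'$ on $\mathcal P$, the round ends.
\item {\bf case 3:} otherwise, $y$ has zero coordinates outside $E$. They are added to $E$, the objective $c'$ is updated with the same $\mu$, and $\Walk(j-1,E,c')$ is called again from $y$.
\end{itemize}
Each of these calls starts at an $(E,j-1)$-confined vertex. As long as the procedure has not stopped, we have $E\subseteq F$. The vertex $x$ has at most $n$ positive coordinates, so a round makes at most $n+1$ calls.

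\subsection{Part 2: Every round makes progress}

At the start of the round, $c'^Tx=c^Tx$. Enlarging $E$ in case 3 does not change the value of $c'$ at the current vertex, since the added coordinates are zero there. By $(*)$ for $j-1$, every vertex $y$ of the round satisfies
\begin{equation}
\label{pay}
c^Ty\ge c^Tx+\mu\sum_{t\in E}\frac{y_t}{s_{t,j}} .
\end{equation}
This proves $(*)$ for $j$.

If the round ends in case 1, the sum in \eqref{pay} is at least $1$, and so $g(y)\le\bar g-\mu$. If it ends in case 2, then
\begin{align*}
c^Ty&\ge c'^Ty\ge c'^Ty^\star &&\{y\mbox{ maximizes }c'\}\\
&\ge c^Ty^\star-2m\rho\mu, &&\{E\subseteq F\mbox{ and }y^\star\in\mathcal Q\}
\end{align*}
that is, $g(y)\le\bar g/2$. In both cases,
\begin{equation}
\label{round}
g(y)\le\Big(1-\frac1{4m\rho}\Big)\bar g .
\end{equation}

\subsection{Part 3: There are few rounds}

Let $x^1,x^2,\dots$ be the vertices at which the rounds start, and $\bar g_1,\bar g_2,\dots$ the numbers they use. We shall choose these numbers so that, for some $\Gamma\ge1$,
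\begin{equation}
\label{est}
g(x^i)\le\bar g_i\le\Gamma\,g(x^i)\qquad\mbox{and}\qquad \bar g_{i+1}\le\Big(1-\frac1{4m\rho}\Big)\bar g_i .
\end{equation}
Assume this for the moment. By duality for the maximization over $\mathcal Q$, there are $w,w'\ge0$ such that for all $x\in\mathcal P$,
$$
g(x)=\sum_tw_tx_t+\sum_{t\in F}w'_t\,(2\rho s_{t,j}-x_t).
$$
At the vertices $x^i$, each $x_t$ is zero or lies in one of $k$ intervals of ratio $\rho$. By \eqref{conf}, each factor $2\rho s_{t,j}-x_t$ lies in one interval of ratio $2$. Let $K=\lceil4m\rho\ln(8m\rho\Gamma)\rceil$. By \eqref{est},
$$
g(x^{i'})\le\frac{g(x^i)}{8m\rho}\qquad\mbox{whenever }i'\ge i+K .
$$
Lemma~\ref{elim}, with $p=2m$ and $R=2\rho$, shows that there are at most $2mkK$ rounds. Hence $N_j\le2(n+1)mkK\,N_{j-1}$, and
\begin{equation}
\label{final}
N_k\le\left(Cknm^2\rho\log(m\rho\Gamma)\right)^k .
\end{equation}

\paragraph{Proof of Theorem~\ref{thmdiam}.}
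Take $\bar g_i=g(x^i)$. By \eqref{round}, condition \eqref{est} holds with $\Gamma=1$. Nondegeneracy has not been used so far. Every vertex is the unique maximizer of some objective, so \eqref{final} bounds the distance between any two vertices. \qed

\paragraph{Proof of Theorem~\ref{thmany}.}
We need an estimate of the gap that can be read from the current basis. Let $x$ be a confined vertex that is not optimal, with basis $B$. With the advantages taken for the objective $c$, define
$$
\hat g(x)=2m\rho\,\max_{e\notin B}\ a_B(e)\,s_{e,j}.
$$
All the nonbasic variables belong to $F$, so Lemma~\ref{id} applied to $y^\star$ gives $g(x)\le\hat g(x)$.

Conversely, let $e$ attain the maximum, and let $x^e$ be the neighbouring vertex. The point $x+(x^e-x)/\Delta$ belongs to $\mathcal Q$, because for $t\in F$ its coordinate is at most $\rho s_{t,j}+\rho s_{t,k}/\Delta\le2\rho s_{t,j}$. Since $x^e_e\ge s_{e,1}$,
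$$
g(x)\ge\frac{a_B(e)\,s_{e,1}}\Delta\ge\frac{\hat g(x)}{2m\rho\Delta^2}.
$$
We therefore take
$$
\bar g_1=\hat g(x^1),\qquad \bar g_{i+1}=\min\Big\{\hat g(x^{i+1}),\ \Big(1-\frac1{4m\rho}\Big)\bar g_i\Big\}.
$$
By \eqref{round}, condition \eqref{est} holds with $\Gamma=2m\rho\Delta^2$. The point $y^\star$ now appears only in the analysis, and \eqref{final} is the announced bound. \qed

\end{document}
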